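# Upper-Linearizability of Structured Sparse Optimization over Overlapping Groups and Down-Closed Support Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fitting of models whose support must be covered by a few, arbitrarily overlapping, groups of variables. To recover a $1-\varepsilon$ fraction of the gain of the best $k$ groups at condition number $\kappa$, known algorithms use $O(k\kappa\log(1/\varepsilon))$ groups. Each of the two factors has its own hardness result, but we show that they do not multiply. With $ak$ groups, the optimal efficient approximation ratio is
$$\min\Big\{\frac a\kappa,\ \frac{e^a-1}{e^a-1+\kappa}\Big\},$$
so $\Theta(k(\kappa+\log(1/\varepsilon)))$ groups are necessary and sufficient. If the curvature conditions hold only on sparse vectors, twice as many groups suffice. The proof establishes linearizability through an exponential reparametrization and an integrating factor. It applies to every down-closed support family with an approximate linear optimization oracle, and it gives $O(\sqrt T)$ adversarial regret from one gradient per round.

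## 1 Introduction

Structured sparsity expresses prior knowledge about which variables act together, such as genes in a pathway or neighboring pixels (Jacob et al., 2009; Huang et al., 2011). The basic task is to minimize a loss $\ell$ over vectors whose support lies in the union of $k$ groups from a given list. Equivalently, one maximizes the gain $f(v)=\ell(0)-\ell(v)$. The task is NP-hard, so algorithms use more than $k$ groups, recover only part of the optimal gain, or both.

Two obstacles are known. The first is conditioning: even for singleton groups, the support must grow essentially linearly in $\kappa$, under a Small-Set Expansion hypothesis (Lin et al., 2026). The second is overlap: at $\kappa=1$ the problem already contains maximum coverage, which forces a factor $\ln(1/\varepsilon)$ (Feige, 1998). Greedy selection pays the product of the two. Axiotis and Sviridenko (2020) removed the logarithm for singleton groups. To our knowledge, it has remained open whether the product can be avoided when groups overlap.

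We settle this question using the method that Lu et al. (2026) developed for non-monotone DR-submodular maximization. They play an exponentially reparametrized point and average gradients along an exponential path with an integrating factor. This bounds the approximation gap by a linear function. We show that the same design gives the optimal trade-off for structured sparsity, although the objective is not submodular.

**Technical Novelty.** Sampling groups turns a fractional coverage level $x$ into an inclusion probability of at least $1-e^{-ax}$. After integration along the path, the nonlinear cost of a coordinate is $x+\kappa x/(e^{ax}-1)$. This function lies below its chord on $[0,1]$. Its value at $0$ is the price of conditioning and its value at $1$ is the price of overlap, so only the larger price is paid. Under restricted curvature there is a second difficulty: gradients must be taken at sparse random points, whose coordinates are correlated through the overlaps. We control this with a covariance inequality that needs smoothness along only two groups at a time.

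**Table 1.** Number of groups, divided by $k$, needed for a $1-\varepsilon$ fraction of the optimal gain. Each restricted result evaluates $\kappa$ at its own sparsity level.

| Reference | Groups | Curvature | Groups used $/\,k$ |
|---|---|---|---|
| Greedy (Huang et al., 2011) | overlapping | restricted | $O(\kappa\log(1/\varepsilon))$ |
| Jain et al. (2016) | overlapping | restricted | $\tilde O(\kappa^2\log(1/\varepsilon))$ |
| Axiotis and Sviridenko (2020) | singletons | restricted | $O(\kappa)$ |
| **This paper** (Prop. 2) | overlapping | global | $\max\{\kappa,\ln(2\kappa/\varepsilon)\}$ |
| **This paper** (Prop. 2) | overlapping | restricted | $2\max\{\kappa,\ln(2\kappa/\varepsilon)\}$ |
| **Lower bound** (Thm. 2) | overlapping | either | $\max\{\kappa(1-\varepsilon),\ \ln(1+\kappa\frac{1-\varepsilon}{\varepsilon})\}$ |

**Summary of Contributions.**

1. *Structure (Theorem 1).* We prove linearizability for every down-closed support family with an approximate oracle, under global or restricted curvature.
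2. *Algorithms (Propositions 1–3).* We obtain static, adaptive and dynamic regret bounds. Offline, $O(k(\kappa+\min\{\log(1/\varepsilon),\log d\}))$ groups suffice in dimension $d$.
3. *Optimality (Theorem 2).* Under global curvature our ratio is optimal for every budget and condition number. With exactly $k$ groups it is $\min\{1/\kappa,(e-1)/(e-1+\kappa)\}$. Overlap therefore costs nothing once $\kappa\ge(e-1)/(e-2)\approx2.39$.

## 2 Related Works

**Sparse Optimization.** Greedy selection with $ak$ variables has ratio $1-e^{-a/\kappa}$ (Shalev-Shwartz et al., 2010; Das and Kempe, 2011; Elenberg et al., 2018), and the same recursion applies to groups. Our ratio under global curvature is strictly larger for every $\kappa>1$. For general weakly submodular functions the greedy ratio is optimal (Harshaw et al., 2019), and Fu et al. (2026) approach it online. An additive bound $\kappa+\log(1/\varepsilon)$ was obtained for a different problem, low-rank optimization, by Axiotis and Sviridenko (2022).

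**Overlap and Approximate Oracles.** The closest algorithms are those of Huang et al. (2011) and Jain et al. (2016). Hegde et al. (2015) handle general support models using approximate "head" and "tail" projections, under a restricted isometry condition. We use only a head oracle and allow any $\kappa$.

**Linearization and Rounding.** Linearizability is due to Pedramfar and Aggarwal (2024). The exponential weight used by Lu et al. (2026) goes back to non-oblivious search (Filmus and Ward, 2014; Zhang et al., 2022). The quantity $\sum_iw_i^2/x_i$ below is the standard perspective relaxation (Obozinski and Bach, 2012; Pilanci et al., 2015). Our rounding combines the usual coverage rounding with inverse-probability weights, and its analysis uses the decomposition of Efron and Stein (1981). The approximate projection follows ideas of Kakade et al. (2009) and Garber (2017).

## 3 Preliminaries

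### 3.1 Notations

Unmarked norms are Euclidean, $\odot$ is the coordinate-wise product, and $\mathbf 1_S$ is the indicator vector of $S\subseteq[d]$.

**Support Model.** We are given a down-closed family $\mathcal S\subseteq2^{[d]}$ of *atoms* and a family $\mathcal T\subseteq2^{[d]}$ of *targets*. Every coordinate lies in some target. Let $\mathcal U$ be the set of vectors supported inside a target, and let $\mathcal V_m$ be the set of vectors supported inside a union of $m$ atoms. The algorithm outputs points of $\mathcal V_m$ and competes with $\mathcal U$.

**Assumption 1 (Head Oracle).** For a known $c\in(0,1)$, an oracle maps each $r\in\mathbb R^d_{\ge0}$ to an atom $S$ with $\langle r,\mathbf 1_S\rangle\ge c\langle r,\mathbf 1_U\rangle$ for all $U\in\mathcal T$.

In particular, all singletons are atoms. For **overlapping groups**, the atoms are the subsets of single groups and the targets are the unions of $k$ groups. Returning the heaviest group gives $c=1/k$.

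**Curvature.** Objectives are continuously differentiable and satisfy $f(0)=0$. The constants $0<\mu\le L$ are known, and $\kappa=L/\mu$.

**Assumption 2 (Curvature).** One of the following holds.

* **(G) Global.** For all $v,h\in\mathbb R^d$,
$$\tfrac\mu2\|h\|^2\le f(v)+\langle\nabla f(v),h\rangle-f(v+h)\le\tfrac L2\|h\|^2 .$$
* **(R) Restricted.** The left inequality holds whenever $v\in\mathcal V_m$ and $v+h\in\mathcal U$. In addition, for each $v\in\mathcal V_m$ and each union $J$ of two atoms, the function $h\mapsto f(v+h)$ on $\mathbb R^J$ is concave with $L$-Lipschitz gradient.

Condition (G) implies (R).

### 3.2 Problem Setting and Regret

Offline, an algorithm has ratio $\alpha$ if its output has expected gain at least $\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}=\max_{u\in\mathcal U}f(u)$.

Online, an adversary fixes $f_1,\dots,f_T$, all satisfying the same case of Assumption 2. In round $t$ the learner plays $\hat v_t\in\mathcal V_m$ and makes one gradient query to $f_t$. The answer is unbiased and has norm at most $B$. For an interval $I\subseteq[T]$ and comparators $u_t\in\mathcal U$ with $\|u_t\|_\infty\le R$, the $\alpha$-regret is
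$$\mathcal R_\alpha(I)=\sum_{t\in I}\big(\alpha f_t(u_t)-\mathbb E f_t(\hat v_t)\big).$$
Static regret takes $I=[T]$ and a constant comparator. Adaptive regret allows any interval, and dynamic regret allows the comparator to change.

### 3.3 Linearizability

We use the definition of Pedramfar and Aggarwal (2024), allowing a randomized action map and a lifted state space.

**Definition 1.** A function class is *$\alpha$-linearizable* over a convex set $\mathcal K$ if there are a random action $h(\theta)$, an embedding $u\mapsto\theta^u$ of the comparators, a field $\mathfrak g$ and a constant $\beta>0$ such that, for all $f$, $u$ and $\theta\in\mathcal K$,
$$\alpha f(u)-\mathbb Ef(h(\theta))\le\beta\langle\mathfrak g(f,\theta),\theta^u-\theta\rangle .$$

## 4 Well-Conditioned Functions over Down-Closed Support Families are Linearizable

We first describe the state space. Let
$$\Delta=\{\theta=(\theta^+,\theta^-)\in\mathbb R^{2d}_{\ge0}:\ \theta^++\theta^-\le\mathbf 1\}.$$
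A state $\theta\in\Delta$ determines
$$x=\theta^++\theta^-,\qquad w=R(\theta^+-\theta^-),\qquad y_i=w_i/x_i\in[-R,R].$$
When $x_i=0$, we set $y_i=0$ and omit $i$ from sums. The learner works over the down-closed convex set
$$\mathcal K=\{\theta\in\Delta:\ cx\in\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}\}.$$
A comparator $u$ supported in $U\in\mathcal T$ is embedded as $\theta^u=\frac12(\mathbf 1_U+u/R,\ \mathbf 1_U-u/R)\in\Delta$.

To round $\theta\in\mathcal K$, draw independent atoms $S_1,\dots,S_m$ from a distribution with marginals $cx$, and set
$$v_i=\frac{w_i}{\pi(x_i)}\,\mathbf 1\{i\in S_1\cup\dots\cup S_m\},\qquad \pi(t)=1-(1-ct)^m\ge1-e^{-cmt}, \tag{1}$$
with $v_i=0$ when $x_i=0$. Then $v\in\mathcal V_m$, $\mathbb Ev=w$ and $\|v\|_\infty\le R/c$.

The two curvature cases use the following parameters.

| Case | $a$ | $\delta$ | $\nu(t)$ | Query vector $\xi$ |
|---|---|---|---|---|
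| (G) | $cm$ | $(1-c)^m$ | $1/\pi(t)-1$ | $w$ |
| (R) | $cm/2$ | $e^{-a}$ | $1/(e^{at}-1)$ | $v$ |

In both cases $\nu(1)=\delta/(1-\delta)$ and $\nu(t)\le1/(at)$. Define
$$\alpha^*=\min\Big\{\frac a\kappa,\ \frac{1-\delta}{1-\delta+\kappa\delta}\Big\}\in(0,1). \tag{2}$$

The first lemma separates the two obstacles. The second bounds the cost of rounding.

**Lemma 1 (Chord Inequality).** For $t\in(0,1]$,
$$t+\kappa t\,\nu(t)\le(1-t)\frac\kappa a+t\Big(1+\frac{\kappa\delta}{1-\delta}\Big)\le\frac1{\alpha^*}.$$

**Lemma 2 (Rounding Error).** Let $V=\sum_iw_i^2\nu(x_i)$ and $s\in[0,1]$.

* Under (G), $f(sw)-\mathbb Ef(sv)\le s^2LV/2$.
* Under (R), $\mathbb E\langle\nabla f(sv),w-v\rangle\le sLV/2$.

Both proofs are in Appendix A. We can now state the structural result.

**Theorem 1 (Main Theorem).** Let $f$ satisfy Assumption 2 and let $0<\alpha\le\alpha^*$. Put $\tau=-\ln(1-\alpha)$ and $s_z=1-e^{-z}$, and define
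$$g^x=\frac\mu2\,y\odot y,\qquad g^w=\int_0^\tau\frac{e^{z-\tau}}{\alpha}\Big(\mathbb E\nabla f(s_z\xi)+\mu(s_zw-y)\Big)dz .$$
Let $\mathfrak g(f,\theta)=(g^x+Rg^w,\ g^x-Rg^w)$ and $h(\theta)=\alpha v$. Then, for all $\theta\in\mathcal K$ and all $u\in\mathcal U$ with $\|u\|_\infty\le R$,
$$\alpha f(u)-\mathbb Ef(h(\theta))\le\alpha\langle\mathfrak g(f,\theta),\theta^u-\theta\rangle .$$

**Remark 1.** The exponential appears twice. The map $\pi$ converts coverage into inclusion probability, and the path $s_z$ scales the coefficients. Along this path, the weight $e^{z-\tau}$ makes the value and radial derivative of $f$ combine into an exact derivative.

*Proof.* Fix $z\in[0,\tau]$ and write $s=s_z$. Strong concavity applies to the pair $(s\xi,u)$ in both cases, so
$$f(u)\le f(s\xi)+\langle\nabla f(s\xi),u-s\xi\rangle-\tfrac\mu2\|u-s\xi\|^2 .$$
Let $\varphi(z)=\mathbb Ef(s_z\xi)$ and $C(z)=\mathbb E\langle\nabla f(s_z\xi),w-\xi\rangle$. The chain rule gives $\varphi'(z)=(1-s)\,\mathbb E\langle\nabla f(s\xi),\xi\rangle$.

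Split $u-s\xi=(u-w)+(1-s)\xi+(w-\xi)$ and take expectations. By Jensen's inequality for the squared norm,
$$f(u)\le\varphi(z)+\varphi'(z)+\langle\mathbb E\nabla f(s\xi),u-w\rangle+C(z)-\tfrac\mu2\|u-sw\|^2. \tag{3}$$

We next linearize the last term. Let $P=\sum_ix_iy_i^2=\langle y,w\rangle$. Since $u$ is supported in $U$,
$$\|u\|^2\ge\sum_{i\in U}(2y_iu_i-y_i^2)=P+2\langle y,u-w\rangle-\langle y\odot y,\mathbf 1_U-x\rangle .$$
Since $2s-s^2=1-e^{-2z}$, we also have
$$\|u-sw\|^2=\|u\|^2-2s\langle w,u-w\rangle-(1-e^{-2z})\|w\|^2 .$$
Substituting both into (3) yields
$$\begin{aligned}f(u)\le{}&\varphi(z)+\varphi'(z)+\big\langle\mathbb E\nabla f(s\xi)+\mu(sw-y),\,u-w\big\rangle+\langle g^x,\mathbf 1_U-x\rangle\\&+C(z)-\tfrac\mu2\big(P-(1-e^{-2z})\|w\|^2\big).\end{aligned}$$

Now multiply by $e^{z-\tau}$ and integrate over $[0,\tau]$. Using $\varphi(0)=0$ and $s_\tau=\alpha$,
$$\int_0^\tau e^{z-\tau}dz=\alpha,\qquad\int_0^\tau e^{z-\tau}(1-e^{-2z})\,dz=\alpha^2,\qquad\int_0^\tau e^{z-\tau}(\varphi+\varphi')\,dz=\mathbb Ef(\alpha\xi).$$
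Moreover, $\langle g^x,\mathbf 1_U-x\rangle+\langle g^w,u-w\rangle=\langle\mathfrak g,\theta^u-\theta\rangle$. Therefore
$$\alpha f(u)-\mathbb Ef(\alpha\xi)\le\alpha\langle\mathfrak g,\theta^u-\theta\rangle+\int_0^\tau e^{z-\tau}C(z)\,dz-\frac{\mu\alpha}2\big(P-\alpha\|w\|^2\big).$$

Under (G) we have $C=0$, and by Lemma 2 replacing $f(\alpha w)$ with $\mathbb Ef(\alpha v)$ costs at most $\alpha^2LV/2$. Under (R) we have $\xi=v$, and Lemma 2 with $s_z\le\alpha$ bounds the integral by the same amount. Since $w_i=x_iy_i$, both cases give
$$\alpha f(u)-\mathbb Ef(\alpha v)\le\alpha\langle\mathfrak g,\theta^u-\theta\rangle+\frac{\mu\alpha}2\sum_ix_iy_i^2\Big[\alpha\big(x_i+\kappa x_i\nu(x_i)\big)-1\Big]. \tag{4}$$
Every bracket is nonpositive by Lemma 1. ∎

The weight $e^{z-\tau}/\alpha$ is a probability density on $[0,\tau]$, so one gradient suffices to estimate $\mathfrak g$.

**Algorithm 1 (Query Algorithm).** Given $\theta$ and its rounding $v$:

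1. Sample $z\in[0,\tau]$ with density $e^{z-\tau}/\alpha$, independently of $v$.
2. Query the gradient at $s_z\xi$, receiving $o$.
3. Set $\hat g^w=o+\mu(s_zw-y)$ and return $g=(g^x+R\hat g^w,\ g^x-R\hat g^w)$.

**Lemma 3 (Properties of the Estimator).** The output satisfies $\mathbb E[g\mid\theta]=\mathfrak g(f,\theta)$ and $\|g\|\le G:=3R(B+\mu R\sqrt d)$.

*Proof.* Unbiasedness follows from the definition of $g^w$. Since $|s_zw_i-y_i|=|y_i|(1-s_zx_i)\le R$, we have $\|\hat g^w\|\le B+\mu R\sqrt d$. Also $\|g^x\|\le\mu R^2\sqrt d/2$ and $\|g\|\le\sqrt2(\|g^x\|+R\|\hat g^w\|)$. ∎

## 5 Regret and Sparsity Results from Linearizability

Exact projection onto $\mathcal K$ may be intractable. The head oracle provides a substitute, proved in Appendix B.

**Lemma 4 (Approximate Projection).** Given $\theta^0\in\Delta$ and $\eta\in(0,1]$, a procedure with $O(d/(c\eta)^2)$ head-oracle calls returns $\theta\in\mathcal K$ and a sampler of atoms with marginals $cx$. For every comparator $u$,
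$$\|\theta-\theta^u\|\le\|\theta^0-\theta^u\|+\eta .$$

**Algorithm 2 (Online Structured Sparse Maximization).** Start from $\theta_1=0$, with step size $\gamma$. In round $t$:

1. Round $\theta_t$ to $v_t$ by (1), and play $\hat v_t=\alpha v_t$.
2. Obtain $g_t$ by applying Algorithm 1 to $f_t$.
3. Project $\theta_t+\gamma g_t$ onto $\Delta$, which is a product of triangles.
4. Apply Lemma 4 with $\eta=1/T$ to obtain $\theta_{t+1}$.

### 5.1 Static, Adaptive and Dynamic Regret

**Proposition 1 (Regret).** Let $\alpha\le\alpha^*$, $D=\sqrt{2d}$, $N\ge0$ and $\gamma=(D/G)\sqrt{(1+N)/T}$. On every interval $I$, against every comparator sequence that changes at most $N$ times, Algorithm 2 satisfies
$$\mathcal R_\alpha(I)\le2DG\sqrt{(1+N)T}.$$
In particular, $N=0$ gives $O(\sqrt T)$ static and adaptive regret.

*Proof.* The set $\Delta$ has diameter $D$. Lemma 4 and nonexpansiveness of the projection onto $\Delta$ give
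$$\|\theta_{t+1}-\theta^u\|^2\le\|\theta_t-\theta^u\|^2-2\gamma\langle g_t,\theta^u-\theta_t\rangle+\gamma^2G^2+2D/T .$$
Telescope on each of the at most $N+1$ pieces where the comparator is constant:
$$\sum_{t\in I}\langle g_t,\theta^{u_t}-\theta_t\rangle\le\frac{(1+N)D^2+2D}{2\gamma}+\frac{\gamma G^2T}2\le2DG\sqrt{(1+N)T}.$$
Take expectations and apply Lemma 3 and Theorem 1. ∎

### 5.2 Offline Approximation and Sparsity

**Proposition 2 (Offline Guarantee).** For every $\varepsilon\in(0,1)$, ratio $\alpha^*-\varepsilon/2$ is achievable with running time and oracle calls polynomial in $d,m,\kappa,1/c$ and $1/\varepsilon$. For overlapping groups, ratio $1-\varepsilon$ is achieved with any integer
$$m\ge k\max\{\kappa,\ln(2\kappa/\varepsilon)\}\ \text{ under (G)},\qquad m\ge2k\max\{\kappa,\ln(2\kappa/\varepsilon)\}\ \text{ under (R)}.$$

*Proof.* Let $M=\|\nabla f(0)\|_\infty$. If $M=0$, then $0$ is optimal. Otherwise a step along one coordinate shows that $\mathrm{OPT}\ge M^2/(2L)$. Strong concavity at $0$ shows that an optimum has norm at most $R:=2\sqrt d\,M/\mu$.

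Move from $0$ to a query point one coordinate at a time. By smoothness on pairs of coordinates, each partial derivative changes by at most $L\|\xi\|_1\le dLR/c$. We may therefore take $B=\sqrt d\,(M+dLR/c)$, which gives $DG=O(d^3\kappa^2/c)\,\mathrm{OPT}$.

Run Algorithm 2 with $f_t=f$ and $\alpha=\alpha^*$, and output the action of a uniformly random round. By Proposition 1, polynomially many rounds give the first claim.

For the second claim, $a\ge\kappa$ and $\delta\le e^{-a}\le\varepsilon/(2\kappa)$. Hence $1-\alpha^*=\kappa\delta/(1+(\kappa-1)\delta)\le\varepsilon/2$. ∎

At very high accuracy, $\log(1/\varepsilon)$ can be replaced by $\log d$.

**Proposition 3 (Accuracy-Independent Sparsity).** Let $m=\lceil4\kappa/c\rceil$ and $m_0=\lfloor(2/c)\ln d\rfloor+1$, and suppose that (R) holds with $\mathcal V_{m+m_0}$ in place of $\mathcal V_m$. For every $\varepsilon\in(0,1)$, ratio $1-\varepsilon$ is achievable with $m+m_0$ atoms, in polynomial time as in Proposition 2.

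*Proof.* For a state $\theta$, let $H=\{i:x_i\ge1/2\}$. A sampled atom covers, in expectation, at least a $c/2$ fraction of any subset of $H$. Greedy selection among the atoms stored by Lemma 4 therefore covers $H$ in $m_0$ steps.

Modify (1) by setting $v_i=w_i$ on $H$, so that $v\in\mathcal V_{m+m_0}$. These coordinates have zero variance. The proofs of Lemma 2 and of (4) thus hold with $\nu(x_i)$ replaced by $0$ for $i\in H$.

For any $\alpha<1$, the bracket in (4) is then nonpositive on $H$. Outside $H$ it is also nonpositive, because $x_i+\kappa x_i\nu(x_i)\le\frac12+\kappa/a\le1$. Take $\alpha=1-\varepsilon/2$ and argue as in Proposition 2. ∎

### 5.3 Matching Lower Bounds

**Theorem 2 (Optimality).** Fix $\kappa\ge1$, $a>0$ and $\eta>0$. The following hold for randomized algorithms and objectives satisfying (G).

1. For large $k$ and $d=O(k)$ singleton groups, an algorithm that makes at most $2^{k/2}$ value and gradient queries and outputs at most $ak$ groups has worst-case ratio at most $a/\kappa+\eta$.
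2. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that outputs at most $ak$ overlapping groups has ratio $(e^a-1)/(e^a-1+\kappa)+\eta$, even for explicit quadratics.
3. For fixed $c$ and $m$, no algorithm with polynomially many oracle calls has ratio $\alpha^*+\eta$ on all support models satisfying Assumption 1.

The proof is in Appendix C. Part 1 uses no overlap and is a standard hidden-support argument, included to complete the trade-off. For overlapping groups with $m=ak$, we have $\delta=(1-1/k)^m\le e^{-a}$. Proposition 2 and parts 1–2 therefore establish the ratio in the abstract, up to an arbitrarily small constant.

## 6 Conclusion and Future Work

**Conclusions.** In structured sparse optimization, the costs of conditioning and overlap combine through a maximum. Coordinates with small fractional coverage pay for conditioning, and fully covered coordinates pay for overlap. The resulting trade-off is optimal under global curvature and is attainable online.

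**Limitations and Future Work.** Under (R), we determine the optimal number of groups only within a factor of two. Our running time is polynomial in $1/\varepsilon$, whereas greedy selection needs a number of iterations logarithmic in $1/\varepsilon$. We have not optimized the dependence on $d$. Finally, the bound $a/\kappa$ in Theorem 2 is a query lower bound, and its proof does not cover explicitly given least-squares problems.

## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## References

- Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. ICML, 2020.
- Axiotis, K. and Sviridenko, M. Iterative hard thresholding with adaptive regularization. ICML, 2022.
- Das, A. and Kempe, D. Submodular meets spectral. ICML, 2011.
- Efron, B. and Stein, C. The jackknife estimate of variance. Ann. Statist., 1981.
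- Elenberg, E., Khanna, R., Dimakis, A., and Negahban, S. Restricted strong convexity implies weak submodularity. Ann. Statist., 2018.
- Feige, U. A threshold of ln n for approximating set cover. JACM, 1998.
- Feige, U., Lovász, L., and Tetali, P. Approximating min sum set cover. Algorithmica, 2004.
- Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. SICOMP, 2014.
- Fu, S., Qiao, Y., Tao, D., Wan, Z., and Zhang, Q. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.
- Garber, D. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
- Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity. ICML, 2019.
- Hegde, C., Indyk, P., and Schmidt, L. Approximation algorithms for model-based compressive sensing. IEEE Trans. Inf. Theory, 2015.
- Huang, J., Zhang, T., and Metaxas, D. Learning with structured sparsity. JMLR, 2011.
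- Jacob, L., Obozinski, G., and Vert, J.-P. Group lasso with overlap and graph lasso. ICML, 2009.
- Jain, P., Rao, N., and Dhillon, I. Structured sparse regression via greedy hard thresholding. NeurIPS, 2016.
- Kakade, S., Kalai, A., and Ligett, K. Playing games with approximation algorithms. SICOMP, 2009.
- Lin, H., Mirrokni, V., and Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Lu, Y., Jadav, H., Pedramfar, M., Singh, R., and Aggarwal, V. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. ICML, 2026.
- Obozinski, G. and Bach, F. Convex relaxation for combinatorial penalties. Preprint, 2012.
- Pedramfar, M. and Aggarwal, V. From linear to linearizable optimization. NeurIPS, 2024.
- Pilanci, M., Wainwright, M., and El Ghaoui, L. Sparse learning via Boolean relaxations. Math. Program., 2015.
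- Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
- Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first show that $\nu(t)-1/(at)$ is nondecreasing on $(0,1]$.

In case (R), nonnegativity of the derivative is equivalent to $2\sinh(at/2)\ge at$, which holds.

In case (G), put $q=ct$. Nonnegativity of the derivative is equivalent to $\pi(t)\ge mq(1-q)^{(m-1)/2}$. This is the AM–GM inequality applied to $\pi(t)/q=\sum_{j=0}^{m-1}(1-q)^j$.

Hence $\nu(t)\le\frac1{at}-\frac1a+\frac\delta{1-\delta}$. Multiplying by $\kappa t$ and adding $t$ gives the first inequality. The second follows from (2). ∎

*Proof of Lemma 2.* By (1), $\mathrm{Var}(v_i)=w_i^2(1/\pi(x_i)-1)$. Under (G), the claim follows from smoothness at $sw$ and $\mathbb Ev=w$. Now assume (R) and $s>0$, since the case $s=0$ is immediate.

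**Step 1: a gradient inequality.** Let $p\in\mathcal V_m$, let $J$ be a union of two atoms, and let $h,h'\in\mathbb R^J$. Put $b=\nabla_Jf(p)-\nabla_Jf(p+h)$. Co-coercivity of the gradient of a smooth concave function gives $\|b\|^2\le L\langle b,h\rangle$. Therefore
$$\langle b,h'\rangle=\langle b,h+h'\rangle-\langle b,h\rangle\le\frac{\|b\|^2}L+\frac L4\|h+h'\|^2-\langle b,h\rangle\le\frac L4\|h+h'\|^2. \tag{5}$$

**Step 2: resampling one atom.** Consider functions of $(S_1,\dots,S_m)$. Let $\mathbb E_l$ average over $S_l$, and set $\mathcal L=\sum_l(\mathrm{Id}-\mathbb E_l)$. This is a sum of commuting orthogonal projections. Its kernel consists of the constants, and all its other eigenvalues are at least $1$.

Let $D_l\phi$ be the change in $\phi$ when $S_l$ is replaced by an independent copy $S_l'$. Then
$$\mathcal E(\phi,\chi):=\mathbb E[\phi\,\mathcal L\chi]=\tfrac12\sum_l\mathbb E[D_l\phi\,D_l\chi].$$

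Let $\psi_i$ be the mean-zero solution of $\mathcal L\psi_i=v_i-w_i$. The operator $\mathcal L$ preserves the space of mean-zero functions of the pattern $(\mathbf 1\{i\in S_l\})_{l\le m}$, so $\psi_i$ depends only on this pattern. Consequently the vectors $D_lv$ and $D_l\psi$ are both supported on $S_l\cup S_l'$.

Apply (5) with $p=sv$, $h=sD_lv$ and $h'=sD_l\psi$. This gives
$$\mathbb E\langle\nabla f(sv),w-v\rangle=\tfrac12\sum_l\mathbb E\langle-D_l\nabla f(sv),D_l\psi\rangle\le\frac{sL}4\sum_i\mathcal E(v_i+\psi_i,v_i+\psi_i). \tag{6}$$

**Step 3: one coordinate.** We have $\mathcal E(v_i,\psi_i)=\mathrm{Var}(v_i)$, and the eigenvalue bound gives $\mathcal E(\psi_i,\psi_i)\le\mathrm{Var}(v_i)$.

Put $q=cx_i$, $\lambda=mq$ and $\pi=\pi(x_i)$. Draw $l$ affects $v_i$ only when all other draws miss $i$. Hence
$$\mathcal E(v_i,v_i)=\frac{w_i^2}{\pi^2}\,mq(1-q)^m=\frac\lambda\pi\,\mathrm{Var}(v_i)\le(1+\lambda)\mathrm{Var}(v_i),$$
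where we used $\pi\ge1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

Finally, $\mathrm{Var}(v_i)\le w_i^2/(e^\lambda-1)$ and $4+\lambda\le2(e^{\lambda/2}+1)$. Therefore
$$\mathcal E(v_i+\psi_i,v_i+\psi_i)\le\frac{(4+\lambda)w_i^2}{e^\lambda-1}\le\frac{2w_i^2}{e^{\lambda/2}-1}=2w_i^2\nu(x_i).$$
Substituting into (6) proves the claim. ∎

## B Proof of Lemma 4

Maintain $\theta\in\Delta$ and an explicit convex combination $q$ of atom indicators. Start from $\theta=\theta^0$ and $q=\mathbf 1_\emptyset$. Let $r=(cx-q)_+$. While $\|r\|>c\eta$, call the head oracle on $r$ to get $S$, and take one of two steps.

* **Type 1.** If $\langle r,\mathbf 1_S-q\rangle\ge\|r\|^2/2$, replace $q$ by $q+\lambda(\mathbf 1_S-q)$, where $\lambda=\|r\|^2/(2d)\le1/2$.
* **Type 2.** Otherwise, replace $\theta$ by $\big(\theta-(r,r)/(4c)\big)_+$.

After a Type 1 step, the new residual $r'$ satisfies
$$\|r'\|^2\le\|r-\lambda(\mathbf 1_S-q)\|^2\le\|r\|^2-\frac{\|r\|^4}{4d}.$$
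So $1/\|r\|^2$ grows by at least $1/(4d)$. A Type 2 step does not increase $\|r\|$. There are therefore at most $4d/(c\eta)^2+1$ steps of Type 1.

At a Type 2 step, the identity $\langle r,cx-q\rangle=\|r\|^2$ gives $\langle r,cx-\mathbf 1_S\rangle>\|r\|^2/2$. By Assumption 1, every comparator satisfies
$$\langle(r,r),\theta-\theta^u\rangle=\langle r,x-\mathbf 1_U\rangle>\frac{\|r\|^2}{2c}.$$
Clipping at zero does not increase the distance to $\theta^u$. The step therefore reduces $\|\theta-\theta^u\|^2$ by at least $\|r\|^2/(8c^2)>\eta^2/8$. This quantity starts at most $2d$, so there are at most $16d/\eta^2$ steps of Type 2.

At termination, multiply each nonzero pair $(\theta_i^+,\theta_i^-)$ by $\min\{1,q_i/(cx_i)\}$. This moves $\theta$ by at most $\|r\|/c\le\eta$ and ensures $cx\le q$.

To sample with marginals exactly $cx$, draw an atom from the stored combination and keep each of its elements $i$ with probability $cx_i/q_i$. The result is an atom because $\mathcal S$ is down-closed. ∎

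## C Proof of Theorem 2

**Part 1.** Fix a small $\zeta\in(0,1)$ and let $\beta=(\kappa-1)/(1+\zeta)$. For a $k$-set $U$, put $e_U=\mathbf 1_U/\sqrt k$ and $\sigma(v)=\langle e_U,v\rangle-\zeta\|v\|$. Define
$$f_0(v)=\frac{\langle\mathbf 1,v\rangle}{\sqrt k}-\frac{1+\beta}2\|v\|^2,\qquad f_U(v)=f_0(v)+\frac\beta2\,\sigma(v)_+^2 .$$

*Curvature.* The function $f_U$ is continuously differentiable. On the open convex cone $\{\sigma>0\}$, write $\bar v=v/\|v\|$. There,
$$\nabla^2(\sigma^2/2)=\nabla\sigma\nabla\sigma^\top-\frac{\zeta\sigma}{\|v\|}(I-\bar v\bar v^\top).$$
On this cone, $\sigma\le\|v\|$ and $\|\nabla\sigma\|^2=1-2\zeta\langle e_U,\bar v\rangle+\zeta^2\le1$. The displayed Hessian thus has eigenvalues in $[-\zeta,1]$, and $-\nabla^2f_U$ has eigenvalues in $[1,\kappa]$. Outside the cone, $f_U=f_0$ has curvature $1+\beta\in[1,\kappa]$. Every line meets the cone in an interval, so integration along lines gives (G) with $\mu=1$ and $L=\kappa$.

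*Values.* Optimizing along $e_U$ gives $\mathrm{OPT}\ge1/(2(1+2\kappa\zeta))$. If $v$ has at most $ak$ nonzero entries, then $\langle\mathbf 1,v\rangle/\sqrt k\le\sqrt a\,\|v\|$. For such $v$,
$$f_0(v)\le\frac a{2(1+\beta)}\le\frac{a(1+\zeta)}{2\kappa},\qquad f_U(v)\le\frac a2 .$$

*Hiding the support.* Let $U$ be uniformly random and fix a unit vector $v$. The set $H=\{i:|v_i|>\zeta/(2\sqrt k)\}$ has size at most $4k/\zeta^2$, and
$$\langle e_U,v\rangle\le\zeta/2+\sqrt{|U\cap H|/k}.$$
So $\sigma(v)>0$ requires $|U\cap H|>\zeta^2k/4$. By a union bound, this has probability at most $2^k\big(4k/(\zeta^2d)\big)^{\zeta^2k/4}$. That is at most $2^{-k}$ when $d/k$ is a sufficiently large constant. By homogeneity, the bound holds for every fixed $v$.

Fix the algorithm's random bits and run it on $f_0$. Except with probability $(2^{k/2}+1)2^{-k}$ over $U$, all its queries and its output satisfy $\sigma\le0$. At such points $f_U$ and $f_0$ have equal values and gradients, so the run on $f_U$ is identical. Averaging over the random bits, some $U$ gives expected ratio at most
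$$\frac a\kappa(1+\zeta)(1+2\kappa\zeta)+o(1).$$
Taking $\zeta$ small and $k$ large proves part 1.

**Part 2.** We use the following form of the hardness of maximum coverage (Feige, 1998; Feige et al., 2004). For all constants $a_0\ge1$ and small $\zeta>0$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:

* *Yes:* some $k$ sets cover all points.
* *No:* for every $j\le a_0k$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\zeta$ of the points.

Take $a_0=\max\{a,1\}$. Instances with bounded $k$ can be decided by enumeration, so we may assume that $k$ is large.

Let the points be the $d$ coordinates and the sets be the groups, and define
$$f(v)=\langle\mathbf 1,v\rangle-\frac\kappa2\|v\|^2+\frac{\kappa-1}{2d}\langle\mathbf 1,v\rangle^2 .$$
The eigenvalues of $-\nabla^2f$ are $1$ and $\kappa$. On a support of size $\rho d$, the maximizer is constant, and its value is
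$$\frac d2\cdot\frac\rho{\rho+\kappa(1-\rho)}. \tag{7}$$
This expression is continuous and increasing in $\rho$.

Put $\alpha_0=(e^a-1)/(e^a-1+\kappa)$. For small $\zeta$ and large $k$, every output on a No instance has value at most $(\alpha_0+\eta/2)\,d/2$. On a Yes instance, $\mathrm{OPT}=d/2$ is also the global maximum of $f$. An algorithm with ratio $\alpha_0+\eta$ therefore exceeds the No threshold with probability at least $\eta/2$. Repeating it decides the gap problem with one-sided error.

**Part 3.** For the first term of (2), let the targets be all $k$-sets and the atoms be all sets of size at most $\lceil ck\rceil$. Returning the heaviest coordinates is a valid head oracle and reveals nothing about $f$. Every output has at most $(cm+o(1))k$ nonzero entries, so part 1 applies.

For the second term, index the coordinates by the $\lceil cn\rceil$-subsets of $[n]$. Let $S_j$ consist of the coordinates that contain $j$. The atoms are all subsets of the sets $S_j$, and the only target is $[d]$. Each coordinate lies in at least a $c$ fraction of the $S_j$, so the heaviest $S_j$ is a valid oracle answer.

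As $n\to\infty$, any $m$ atoms cover at most a fraction $1-(1-c)^m+o(1)$ of the coordinates. By (7), for the quadratic of part 2, no point of $\mathcal V_m$ has ratio above $(1-\delta)/(1-\delta+\kappa\delta)+o(1)$. ∎
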